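\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\renewcommand{\H}{\mathcal H}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rP}{{\rm P}}
\newcommand{\rQ}{{\rm Q}}
\newcommand{\F}{\mathbf F}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large Gaussian Measures and the Ball Reference in Infinite Dimension:\\[1mm]
Transport Quantile Regions Are Nowhere Dense or Unbounded}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
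\end{center}

\begin{abstract}
Gonz\'alez-Sanz, Hallin, and Sen proposed to rank observations in a separable Hilbert space by monotone transport to the law of $UG/\|G\|$, where $U$ is uniform on $(0,1)$ and $G$ is an independent centered Gaussian vector. They proved that such maps are stable in the weak topology. We determine when these maps are continuous in norm, assuming that the space is infinite-dimensional and that both $G$ and the data are non-degenerate Gaussian. The answer depends on one explicit constant $\Lambda$, computed from the two covariance operators. If $\Lambda=0$, the map is discontinuous almost everywhere, stability in norm fails, and every quantile region is nowhere dense. If $\Lambda>0$, the map is continuous on its domain, but every quantile region is unbounded. Thus the regions are never bounded with non-empty interior, whereas in $\mathbb R^d$ they always are. The first case occurs when the two covariances are equal, and it occurs for all Gaussian data when the eigenvalues of $G$ are of order $n^{-\beta}$. For Brownian data and Brownian $G$, the regions are even compact. Finally, for any reference measure whose support is the unit ball, the regions of a Baire-generic centered Gaussian measure are nowhere dense.
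\end{abstract}

\section{Introduction}

\subsection{Caffarelli and Figalli}

The center-outward distribution function of a Lebesgue-absolutely continuous probability measure $\rP$ on $\mathbb R^d$ is the gradient $\F$ of a convex function that pushes $\rP$ forward to the spherical uniform distribution on the unit ball \citep{CGHH,HBCM}. The number $\|\F(x)\|$ is the rank of $x$, and the points of rank at most $\tau\in(0,1)$ form the quantile region $\C_\tau$, which has probability $\tau$.

The use of these notions rests on a regularity theorem. Building on \citet{Caf}, \citet{Fig} proved that $\F$ is continuous whenever the density of $\rP$ is locally bounded away from zero and infinity; \citet{BGH} extended this to convex supports. In particular, for every non-degenerate Gaussian $\rP$, a small perturbation of an observation changes its rank only slightly, and each $\C_\tau$ is a bounded set with non-empty interior. Continuity is also what yields the Glivenko--Cantelli theorem for empirical ranks.

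\subsection{Center-outward ranks in Hilbert spaces}

Let $\H$ be an infinite-dimensional separable Hilbert space. \citet{GHS} showed that a measure $\rP$ vanishing on Lipschitz hypersurfaces is sent to any boundedly supported $\rQ$ by a $\rP$-a.s.\ unique gradient of a convex function $\F=\nabla\psi$. As a substitute for the spherical uniform they suggested the \emph{ball reference}
\begin{equation}\label{ball}
\rQ_S:=\text{law of }\ U\,\frac{G}{\|G\|},\qquad U\sim{\rm Uniform}(0,1)\ \text{ and }\ G\sim N(0,S)\ \text{ independent}.
\end{equation}
Their stability theorem (Theorem 3.1 there) gives local uniform convergence in the \emph{weak} topology. It gives convergence in norm only when the target has compact support, which $\rQ_S$ does not. They point out that convex functions on $\H$ can fail to be Fr\'echet differentiable almost everywhere, and that an infinite-dimensional Caffarelli theory is lacking. The same restriction appears in the recent work of \citet{BGI}. For projection approximations they obtain mean-square convergence, but their locally uniform convergence is in norm for product references and only weak for $\rQ_S$.

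The known obstruction is an example such as that of \citet{MM}, who built an equivalent norm on $\H$ that is Fr\'echet differentiable only on a Gaussian null set; see also \citet{BPT}. The gradient of such a function is a badly discontinuous transport map, but its target is whatever the construction produces. These examples say nothing about a prescribed pair of natural measures. Existing regularity theorems do not cover such pairs either. \citet{BK} and \citet{FN} obtain Sobolev estimates for the Cameron--Martin cost, and the estimation theory of \citet{PI} takes smoothness of the map as a hypothesis. We therefore ask: \emph{for Gaussian data and the ball reference, is $\F$ continuous in norm, and do the quantile regions resemble the Euclidean ones?}

\subsection{A dichotomy}

Let $\rP=N(m,\Sigma)$, with $\Sigma$ and $S$ injective but not necessarily commuting. Put
\begin{equation}\label{Lambda}
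\Lambda(\Sigma,S):=\inf_{u\in S^{1/2}\H,\ \|u\|=1}\ \ip{\Sigma u}{u}\,\log\det\big(I+\|S^{-1/2}u\|^2\,S\big).
\end{equation}
Theorem~\ref{main} gives the following answer.
\begin{itemize}
\item If $\Lambda=0$, then $\F$ is discontinuous $\rP$-a.e., and its jump at $x$ has size exactly $(1-\|\F(x)\|^2)^{1/2}$. Every $\C_\tau$ is nowhere dense. Arbitrarily close to any observation there are points of rank $1$.
\item If $\Lambda>0$, then $\F$ is continuous in norm on its domain, and every $\C_\tau$ has non-empty interior. However, every $\C_\tau$ is unbounded.
\end{itemize}
So no choice of $\Sigma$ and $S$ reproduces the Euclidean picture. The theorem also holds when $\rP$ has a Gaussian density ratio bounded away from zero and infinity. The discontinuous case is the usual one. It contains $S=\Sigma$, and it contains \emph{every} $\Sigma$ when the eigenvalues of $S$ are of order $n^{-\beta}$. To our knowledge, this is the first necessary and sufficient condition for the continuity of a nonlinear monotone map between prescribed measures of this kind in infinite dimension.

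Here is the idea of the proof. The vector $G/\|G\|$ can point in an unlikely direction $u$ because the rest of $G$ is small. The logarithmic cost of that event is roughly the log-determinant in \eqref{Lambda}. By Gaussian isoperimetry, the preimage of an event of that cost contains a point whose coordinate along $u$ is at most about the square root of the product in \eqref{Lambda}. When this product is small, a tiny displacement along $u$ therefore produces a macroscopic change of $\F$. When it is bounded below, we approximate an arbitrary small displacement by Cameron--Martin shifts at all scales. This shows that $\psi$ does not feel weakly null displacements below a fixed size. That one property gives both continuity and unboundedness.

Several ingredients are borrowed. Bounding a transport map by combining monotonicity with concentration is an idea of \citet{CF}. The exponential tilting in Lemma~\ref{hit} is standard in the theory of small ball probabilities \citep{LS}. The flatness in Lemma~\ref{flat} is a strong form of asymptotic smoothness in the sense of \citet{JLPS}.

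\subsection{Compact regions, other references, and statistical consequences}

Section~\ref{further} contains three complements. Under a polynomial decay condition, which holds for Brownian data and Brownian $G$, the regions are compact (Theorem~\ref{compact}). For any reference whose support is the unit ball, a Baire-generic centered Gaussian measure has nowhere dense regions (Theorem~\ref{generic}). Finally, when $\Lambda=0$, the weak convergence in the stability theorem of \citet{GHS} cannot be improved to norm convergence, and no continuous or finitely valued estimator of $\F$ is uniformly consistent in norm on compact sets (Corollary~\ref{unstable}).

Several classical depths are known to vanish almost surely in infinite dimension \citep{KZ,CC}. Transport ranks escape that defect, since $\|\F(X)\|$ is uniform for $X\sim\rP$. The degeneracy found here is topological.

\section{Continuity of the transport map to the ball reference}

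\subsection{Preliminaries: definitions and notation}

Throughout, $\H$ is a real, separable, infinite-dimensional Hilbert space with closed unit ball $\B$. Weak convergence is written $\rightharpoonup$; all other topological notions refer to the norm.

\subsubsection{Gaussian measures}

A \emph{covariance} is an injective, positive, self-adjoint, trace-class operator $A$. We write $|h|_A:=\|A^{-1/2}h\|$ for $h\in A^{1/2}\H$, and $|h|_A:=\infty$ otherwise. The set $\B_A:=\{h:|h|_A\le1\}$ is compact. We use the following facts about $\nu=N(0,A)$; see \citet[Sections 2.4 and 4.3]{Bog}. If $|h|_A<\infty$, translation by $h$ preserves $\nu$-null sets. The Cameron--Martin formula, combined with the Cauchy--Schwarz and Jensen inequalities respectively, gives
\begin{align}
\nu(D+h)&\le e^{|h|_A^2/2}\,\nu(D)^{1/2}&&\text{for every Borel set $D$},\label{CMup}\\
\nu(D+h)&\ge e^{-|h|_A^2/2}\,\nu(D)&&\text{for every symmetric Borel set $D$}.\label{CMlow}
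\end{align}
The isoperimetric inequality of Borell and Sudakov--Tsirelson gives, for $t\geq 0$,
\begin{equation}\label{iso}
\nu(K+t\B_A)\ge1-e^{-t^2/2}\qquad\text{for every compact $K$ with $\nu(K)\ge1/2$}.
\end{equation}

For a covariance $\Sigma$, let $\mathcal G(\Sigma)$ be the class of probability measures $\rP$ such that
\[
C^{-1}N(m,\Sigma)\le\rP\le C\,N(m,\Sigma)\qquad\text{for some $m\in\H$ and $C\ge1$}.
\]
Our statements are invariant under translations of $\rP$. In the proofs we take $m=0$ and write $\mu:=N(0,\Sigma)$ and $T:=\tr\Sigma$.

Let $S$ be a covariance with eigenvalues $s_1\ge s_2\ge\dots$ and orthonormal eigenbasis $(e_n)$. For $\theta\ge0$, put
\[
\kappa(\theta):=\log\det(I+\theta S)=\sum_n\log(1+\theta s_n),\qquad d(\theta):=\theta\kappa'(\theta)=\sum_n\frac{\theta s_n}{1+\theta s_n}.
\]
The function $\kappa$ is concave, strictly increasing and unbounded, with $\kappa(0)=0$. Hence $d\le\kappa$ and $\kappa(L\theta)\le L\kappa(\theta)$ for $L\ge1$. By dominated convergence, $\kappa(\theta)/\theta$ decreases to $0$. For $G\sim N(0,S)$,
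\begin{equation}\label{laplace}
\E\,e^{-\theta\|G\|^2/2}=e^{-\kappa(\theta)/2}.
\end{equation}
We define $\theta_j$, for integers $j\ge0$, by $\kappa(\theta_j)=2^j$; then $\theta_{j}\ge2\theta_{j-1}$. We write $\Pi(\theta)$ for the orthogonal projection onto the finite-dimensional span of $\{e_n:1/s_n\le\theta\}$, so that $|\Pi(\theta)z|_S^2\le\theta\|z\|^2$.

\subsubsection{Potentials, ranks, and quantile regions}

Let $\rP\in\mathcal G(\Sigma)$ and $\supp\rQ\subseteq\B$. Then $\rP$ has full support and vanishes on Lipschitz hypersurfaces. By \citet[Theorem 2.3 and its proof]{GHS}, there is a $1$-Lipschitz convex function $\psi:\H\to\mathbb R$ whose gradient $\F:=\nabla\psi$ pushes $\rP$ forward to $\rQ$, and $\F$ is $\rP$-a.s.\ unique. The map $\F$ is defined on the set $\dom\nabla\psi$ where $\partial\psi$ is a singleton. This set has full measure, as it does for every Lipschitz convex function \citep{Zaj}.

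The potential $\psi$ is unique up to a constant. Indeed, let $f$ be the difference of two such potentials and let $|h|_\Sigma<\infty$. By Fubini's theorem, for $\mu$-a.e.\ $x$ the Lipschitz function $t\mapsto f(x+th)$ has derivative zero a.e. So $f(x+h)=f(x)$, and this extends to all $x$ and $h$ by density.

The \emph{rank} of $x\in\H$ and the \emph{quantile region} of order $\tau\in(0,1)$ are
\begin{equation}\label{rank}
r(x):=\min_{y\in\partial\psi(x)}\|y\|=\sup_{v\ne0}\frac{(\psi(x)-\psi(x+v))_+}{\|v\|},\qquad \C_\tau:=\{x:r(x)\le\tau\}.
\end{equation}
Equivalently, $\C_\tau=\partial\psi^*(\tau\B)$ is the image of $\tau\B$ under the quantile map, where $\psi^*$ is the convex conjugate. The second formula for $r$ shows that $r$ is lower semicontinuous, so $\C_\tau$ is closed. For $\rQ=\rQ_S$ we have $\rP(\C_\tau)=\tau$.

We use two standard facts \citep[Chapter 2]{Phe}. First,
\begin{equation}\label{sw}
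x_k\to x\in\dom\nabla\psi\ \text{ and }\ y_k\in\partial\psi(x_k)\quad\Longrightarrow\quad y_k\rightharpoonup\F(x).
\end{equation}
Second, $\psi$ is Fr\'echet differentiable at $x$ if and only if the convergence in \eqref{sw} always holds in norm.

\subsection{Nowhere dense or unbounded}

\subsubsection{The dichotomy}

\begin{Theorem}\label{main}
Let $\Sigma$ and $S$ be covariances, $\rP\in\mathcal G(\Sigma)$, and $\rQ=\rQ_S$. Let $\Lambda=\Lambda(\Sigma,S)$ be given by \eqref{Lambda}.
\begin{enumerate}
\item[(i)] If $\Lambda=0$, then $\C_\tau$ is nowhere dense for every $\tau\in(0,1)$, and $r=1$ on a dense $G_\delta$ set. At every $x\in\dom\nabla\psi$,
\begin{equation}\label{jump}
\limsup_{x'\to x,\ x'\in\dom\nabla\psi}\|\F(x')-\F(x)\|=\sqrt{1-\|\F(x)\|^2}.
\end{equation}
Every map that agrees with $\F$ $\rP$-a.e.\ is discontinuous at $\rP$-a.e.\ point.
\item[(ii)] If $\Lambda>0$, then at every point of $\dom\nabla\psi$ the potential $\psi$ is Fr\'echet differentiable and $\F$ is continuous. For every $\tau\in(0,1)$, the interior of $\C_\tau$ has probability $\tau$, and $\C_\tau$ contains a sequence of balls of equal radius whose centers tend to infinity.
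\end{enumerate}
In particular, no region $\C_\tau$ is bounded with non-empty interior.
\end{Theorem}

The constant $\Lambda$ is easy to estimate.

\begin{Proposition}\label{omega}
Let $\omega:=\inf_n\ip{\Sigma e_n}{e_n}\,\kappa(1/s_n)$. Then $\Lambda\le\omega$. If every $e_n$ is an eigenvector of $\Sigma$, then $\Lambda\ge\omega/4$. Given $S$, there is a covariance $\Sigma$ with $\Lambda(\Sigma,S)>0$ if and only if
\begin{equation}\label{series}
\sum_n\frac1{\kappa(1/s_n)}<\infty .
\end{equation}
\end{Proposition}

\begin{proof}
Taking $u=e_n$ in \eqref{Lambda} gives $\Lambda\le\omega$. Suppose that $\Sigma e_n=\lambda_ne_n$, and let $u$ be a unit vector with $\theta:=|u|_S^2<\infty$. By Markov's inequality, $\|\Pi(2\theta)u\|^2\ge1/2$. For $1/s_n\le2\theta$ we have $\lambda_n\ge\omega/\kappa(2\theta)\ge\omega/(2\kappa(\theta))$. Thus $\ip{\Sigma u}{u}\kappa(\theta)\ge\omega/4$.

If $\Lambda>0$, the series in \eqref{series} is at most $\tr\Sigma/\Lambda$. If it converges, take $\Sigma e_n:=e_n/\kappa(1/s_n)$, for which $\omega=1$.
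\end{proof}

Three examples show how the two cases are distributed.
\begin{itemize}
\item[(a)] [Equal covariances] If $\Sigma\le cS$ for some constant $c$, then $\omega\le c\inf_ns_n\kappa(1/s_n)=0$. So the map from $G$ to $UG/\|G\|$ is always discontinuous almost everywhere.
\item[(b)] [Power laws] If $s_n=O(n^{-\beta})$ with $\beta>1$, then
\begin{equation}\label{power}
\kappa(\theta)\le\int_0^\infty\log(1+c\,\theta t^{-\beta})\,dt=c'\theta^{1/\beta}.
\end{equation}
For $s_n\asymp n^{-\beta}$ this gives $\kappa(1/s_n)=O(n)$, and \eqref{series} fails. Case (i) then holds for every $\Sigma$. This includes the choice of Brownian motion or the Brownian bridge in $L^2(0,1)$ for $G$.
\item[(c)] [A phase transition] Let $s_n=e^{-n}$, so that $\kappa(1/s_n)\sim n^2/2$, and let $\Sigma e_n=n^{-\alpha}e_n$ with $\alpha>1$. Case (ii) holds for $\alpha\le2$, and case (i) holds for $\alpha>2$.
\end{itemize}

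The proof of Theorem~\ref{main} is in Section~\ref{proofmain}. Part (i) uses Lemmas~\ref{nowhere} and~\ref{hit}; part (ii) uses Lemmas~\ref{sum}--\ref{flat}.

\subsubsection{Five lemmas}

The first lemma holds for any reference supported in $\B$.

\begin{Lemma}\label{nowhere}
Let $\rP\in\mathcal G(\Sigma)$ and $\supp\rQ\subseteq\B$. Suppose that $\C_\tau$ is nowhere dense for every $\tau\in(0,1)$. Then $r=1$ on a dense $G_\delta$ set, and \eqref{jump} holds at every $x\in\dom\nabla\psi$. The limit superior is attained along a sequence in any prescribed subset $\Omega\subseteq\dom\nabla\psi$ of full measure.
\end{Lemma}

\begin{proof}
The first claim is Baire's theorem. Let $x_j\to x$ in $\dom\nabla\psi$. By \eqref{sw},
\[
\|\F(x_j)-\F(x)\|^2=\|\F(x_j)\|^2-\|\F(x)\|^2+o(1),
\]
which gives ``$\le$'' in \eqref{jump}. The set $\Omega$ is dense, and $\H\setminus\C_{1-1/j}$ is open and dense. So we can choose $x_j\to x$ with $x_j\in\Omega\setminus\C_{1-1/j}$. Then $\|\F(x_j)\|\to1$, which gives equality.
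\end{proof}

In the other four lemmas, $\rP\in\mathcal G(\Sigma)$ and $\rQ=\rQ_S$. The next one shows that $\F$ takes values close to a given $z$ at points that are not too atypical for $\mu$.

\begin{Lemma}\label{hit}
Let $K$ be compact with $\mu(K)\ge1/2$. Let $L\ge4$, $\theta>0$, and $z\in\H$ satisfy
\[
\|z\|\le1-2L^{-1/2},\qquad L|z|_S^2\le\theta,\qquad\kappa(\theta)\ge\max\{L,\log C\}.
\]
Then there is a point $x\in\dom\nabla\psi$ in $K+3\sqrt{\kappa(\theta)}\,\B_\Sigma$ such that $y=\F(x)$ satisfies
\begin{equation}\label{close}
\|y-z\|\le\frac3{\sqrt L}\qquad\text{and}\qquad\|\Sigma^{1/2}(y-z)\|\le3\sqrt{\frac{T}{L\kappa(\theta)}} .
\end{equation}
\end{Lemma}

\begin{proof}
Write $\kappa=\kappa(\theta)$, $\varepsilon:=(L\kappa/\theta)^{1/2}$, and $\delta:=(L\kappa)^{-1/2}\le L^{-1/2}\le1/2$. Let $G_\theta$ be centered Gaussian with covariance $S(I+\theta S)^{-1}\le\theta^{-1}I$. Then
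\[
\E\|G_\theta\|^2=\frac{d(\theta)}\theta\le\frac{\varepsilon^2}L,\qquad \E\|\Sigma^{1/2}G_\theta\|^2\le\frac T\theta=\varepsilon^2\delta^2T .
\]
By Markov's inequality, $G_\theta$ lies with probability at least $1/2$ in the symmetric set
\[
D:=\big\{g:\ \|g\|\le2\varepsilon L^{-1/2},\ \|\Sigma^{1/2}g\|\le2\varepsilon\delta\sqrt T\big\}.
\]
By \eqref{laplace}, the law of $G_\theta$ has density $e^{(\kappa-\theta\|g\|^2)/2}\le e^{\kappa/2}$ with respect to that of $G$. So $\Prob(G\in D)\ge e^{-\kappa/2}/2$. Since $|\varepsilon z|_S^2\le\kappa$, inequality \eqref{CMlow} gives $\Prob(G\in\varepsilon z+D)\ge e^{-\kappa}/2$.

On the event $G\in\varepsilon z+D$ we have $\|G/\varepsilon\|\le1$. Conditionally on $G$, the variable $U$ is then within $\delta$ of $\|G/\varepsilon\|$ with probability at least $\delta$. When this happens, $y=UG/\|G\|$ is within $\delta$ of $G/\varepsilon$, and so satisfies \eqref{close}. Hence the set $A$ of all $y$ satisfying \eqref{close} has
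\[
\rP(\F^{-1}(A))=\rQ_S(A)\ge\frac{\delta e^{-\kappa}}2\ge\frac{e^{-\kappa}}{2\kappa}\ge e^{-2\kappa}.
\]
By \eqref{iso}, the complement of $K+3\sqrt\kappa\,\B_\Sigma$ has $\rP$-probability at most $Ce^{-9\kappa/2}<e^{-2\kappa}$. It therefore cannot contain $\F^{-1}(A)$.
\end{proof}

We now prepare the case $\Lambda>0$. There \eqref{series} holds, and it forces the scales $\theta_j$ to be widely spaced.

\begin{Lemma}\label{sum}
Under \eqref{series}, the numbers $\varepsilon_j:=(\theta_{j-1}/\theta_j)^{1/2}$, $j\ge1$, are summable.
\end{Lemma}

\begin{proof}
Put $b_j:=2^{-j}d(\theta_j)$. Since $d$ is increasing,
\[
2^{j-1}=\int_{\theta_{j-1}}^{\theta_j}\frac{d(\theta)}{\theta}\,{\rm d}\theta\le d(\theta_j)\log\frac{\theta_j}{\theta_{j-1}} .
\]
Thus $\varepsilon_j\le e^{-1/(4b_j)}\le4b_j$. Moreover $b_j\le\sum_na_{nj}$, where $a_{nj}:=2^{-j}\min\{1,\theta_js_n\}$.

We have $a_{nj}\le1/\kappa(1/s_n)$. If $\theta_j\ge1/s_n$, this holds because $\kappa$ increases; otherwise it holds because $\theta/\kappa(\theta)$ increases. By \eqref{series} and dominated convergence, $b_j\to0$. So there is $j_0$ such that $\theta_{j+1}\ge4\theta_j$ for $j\ge j_0$.

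Fix $n$ and consider the terms $a_{nj}$ with $j\ge j_0$. Those with $\theta_js_n<1$ at least double at each step, and those with $\theta_js_n\ge1$ are halved at each step. Hence $\sum_{j\ge j_0}a_{nj}\le4/\kappa(1/s_n)$. Summing over $n$ completes the proof.
\end{proof}

The next lemma splits a vector into a Cameron--Martin shift for $\mu$ and a remainder that $G$ hardly sees. Its proof is the factorization argument of \citet{Dou}.

\begin{Lemma}\label{split}
If $\Lambda>0$, there are compact linear operators $W_j:\H\to\H$, $j\ge0$, such that for all $v\in\H$,
\[
|W_jv|_\Sigma^2\le2^j\Lambda^{-1}\|v\|^2\qquad\text{and}\qquad\|S^{1/2}(v-W_jv)\|^2\le\theta_j^{-1}\|v\|^2 .
\]
\end{Lemma}

\begin{proof}
Put $a:=(2^j/\Lambda)^{1/2}$. Every unit vector $u$ satisfies
\[
1\le a^2\ip{\Sigma u}{u}+\theta_j^{-1}|u|_S^2 .
\]
This is clear if $|u|_S^2\ge\theta_j$. Otherwise $\kappa(|u|_S^2)\le2^j$, and it follows from \eqref{Lambda}. By homogeneity, the operator $J:\H\to\H\oplus\H$ defined by $Jf:=(a\Sigma^{1/2}S^{1/2}f,\ \theta_j^{-1/2}f)$ satisfies $\|S^{1/2}f\|\le\|Jf\|$. So $S^{1/2}=MJ$ for some contraction $M:\H\oplus\H\to\H$. Write $M^*v=(M_1v,M_2v)$. Taking adjoints,
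\[
S^{1/2}v=aS^{1/2}\Sigma^{1/2}M_1v+\theta_j^{-1/2}M_2v .
\]
The operator $W_j:=a\Sigma^{1/2}M_1$ has the required properties.
\end{proof}

\begin{Lemma}\label{flat}
Let $\Lambda>0$ and $\eta:=\sqrt\Lambda/8$. If $v_k\rightharpoonup0$ and $\|v_k\|\le\eta$, then $\psi(x+v_k)\to\psi(x)$ for every $x\in\H$.
\end{Lemma}

\begin{proof}
We start with a tail bound for $\rQ_S$. Let $h\ne0$, $t>0$, and $\xi:=\ip Gh/\|S^{1/2}h\|\sim N(0,1)$. By the Cauchy--Schwarz inequality and \eqref{laplace},
\begin{equation}\label{tail}
\begin{aligned}
\rQ_S\big\{y:\ip yh>\sqrt t\,\|S^{1/2}h\|\big\}&\le\Prob(\xi^2>t\|G\|^2)\le\E\,e^{(\xi^2-t\|G\|^2)/8}\\
&\le2^{1/4}e^{-\kappa(t/2)/4}\le2e^{-\kappa(t)/8}.
\end{aligned}
\end{equation}
For $h=0$ the set on the left is empty.

Fix $x\in\H$ and $\delta>0$. Let $O$ be the open ball of radius $\delta$ about $x$, let $X\sim\mu$, and put
\[
\Psi(w):=\E[\psi(X+w)\mid X\in O],\qquad\text{so that}\qquad|\Psi(w)-\psi(x+w)|\le\delta .
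\]
Let $\|v\|\le\eta$, $w_j:=W_jv$, and $h_j:=w_{j+1}-w_j$. Lemma~\ref{split} gives
\[
|w_j|_\Sigma^2\le2^j/64,\qquad\|S^{1/2}h_j\|\le2\eta\,\theta_j^{-1/2},\qquad\|h_j\|\le2^{j/2}\sqrt T .
\]
For $j\ge1$, let $N_j:=\{x'\in\dom\nabla\psi:\ip{\F(x')}{h_j}>2\eta\varepsilon_j\}$. By \eqref{tail} with $t=\theta_{j-1}$, we have $\mu(N_j)\le C\rP(N_j)\le2Ce^{-2^j/16}$. By \eqref{CMup},
\[
\Prob(X+w_{j+1}\in N_j)\le e^{2^j/64}\sqrt{2C}\,e^{-2^j/32}=\sqrt{2C}\,e^{-2^j/64}.
\]
Almost surely, $X+w_{j+1}\in\dom\nabla\psi$ and $\psi(X+w_{j+1})-\psi(X+w_j)\le\ip{\F(X+w_{j+1})}{h_j}$. Therefore
\[
\Psi(w_{j+1})-\Psi(w_j)\le c_j:=2\eta\varepsilon_j+\frac{\sqrt{2CT}}{\mu(O)}\,2^{j/2}e^{-2^j/64}.
\]
The $c_j$ do not depend on $v$. They are summable by Proposition~\ref{omega} and Lemma~\ref{sum}. For $j\ge J\ge1$ we obtain
\begin{equation}\label{chain}
\psi(x+w_j)\le\psi(x+W_Jv)+2\delta+\sum_{i\ge J}c_i .
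\end{equation}

We do not know that $w_j\to v$, so we pass to the limit through the target. Since
\[
\sum_j\E\ip G{w_j-v}^2\le\eta^2\sum_j\theta_j^{-1}<\infty,
\]
we have $\ip{\F(x')}{w_j-v}\to0$ for $\rP$-a.e.\ $x'$. For each such $x'$, the subgradient inequality gives
\[
\liminf_j\psi(x+w_j)\ge\psi(x')+\ip{\F(x')}{x+v-x'}\ge\psi(x+v)-2\|x+v-x'\|.
\]
These points $x'$ are dense, so $\liminf_j\psi(x+w_j)\ge\psi(x+v)$. Hence \eqref{chain} holds with $\psi(x+v)$ on its left-hand side.

Apply this to $v=v_k$. As $W_J$ is compact, $W_Jv_k\to0$. Letting $k\to\infty$, then $J\to\infty$, and then $\delta\to0$, we get $\limsup_k\psi(x+v_k)\le\psi(x)$. The opposite inequality for the limit inferior is the weak lower semicontinuity of $\psi$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{main}}\label{proofmain}

\noindent{(i) [The case $\Lambda=0$.]}
Choose unit vectors $u_k$ such that $\vartheta_k:=|u_k|_S^2<\infty$ and
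\begin{equation}\label{uk}
\kappa(\vartheta_k)\,\|\Sigma^{1/2}u_k\|^2\longrightarrow0 .
\end{equation}
Since $\vartheta_k\ge1/s_1$, we have $\Sigma^{1/2}u_k\to0$, and hence $u_k\rightharpoonup0$. Since $\B_S$ is compact and $\|u_k\|=1$, this forces $\vartheta_k\to\infty$. Put $\Pi_k:=\Pi(\vartheta_k)$. Then
\[
\kappa(\vartheta_k)\,\E\|\Sigma^{1/2}(I-\Pi_k)G\|^2=\kappa(\vartheta_k)\sum_{n:\,s_n<1/\vartheta_k}s_n\ip{\Sigma e_n}{e_n}\le T\,\frac{\kappa(\vartheta_k)}{\vartheta_k}\longrightarrow0 .
\]
After passing to a subsequence, $\rQ_S$-a.e.\ $y$ therefore satisfies
\begin{equation}\label{typical}
\|y\|<1\qquad\text{and}\qquad\kappa(\vartheta_k)\,\|\Sigma^{1/2}(I-\Pi_k)y\|^2\longrightarrow0 .
\end{equation}
Fix $x\in\dom\nabla\psi$ such that $y:=\F(x)$ satisfies \eqref{typical}, and put $a_*:=(1-\|y\|^2)^{1/2}$. We claim that
\begin{equation}\label{cone}
\liminf_k\big(\psi(x+tu_k)-\psi(x)\big)\ge t\,a_*\qquad\text{for every $t>0$}.
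\end{equation}

Let $0<a<a_*$ and $z_k:=\Pi_ky+au_k$. Then $|z_k|_S^2\le4\vartheta_k$ and $\|z_k\|^2\to\|y\|^2+a^2<1$. Fix a compact $K$ with $\mu(K)\ge1/2$, and let $R:=\max_{b\in K}\|b\|$. For each large $L$, Lemma~\ref{hit} applies to $z=z_k$ and $\theta=4L\vartheta_k$ once $k$ is large. Write $\kappa_k:=\kappa(4L\vartheta_k)\le4L\kappa(\vartheta_k)$. We obtain points $x_k'\in K+3\sqrt{\kappa_k}\,\B_\Sigma$ and $y_k'=\F(x_k')$ satisfying \eqref{close}. Using $|\ip hv|\le|h|_\Sigma\|\Sigma^{1/2}v\|$, we get
\[
|\ip{x_k'}{y_k'-z_k}|\le(3R+9\sqrt T)\,L^{-1/2}.
\]
Next, $z_k-y\rightharpoonup0$, and $\sqrt{\kappa_k}\,\|\Sigma^{1/2}(z_k-y)\|\to0$ by \eqref{uk} and \eqref{typical}. As $K$ is compact, it follows that $\ip{x_k'}{z_k-y}\to0$. The subgradient inequalities at $x_k'$ and at $x$ give
\[
\psi(x+tu_k)-\psi(x)\ge\ip{y_k'-y}{x-x_k'}+t\ip{y_k'}{u_k}.
\]
Since $\ip{z_k}{u_k}\to a$, the limit inferior of the right-hand side is at least
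\[
ta-\big(3\|x\|+3R+9\sqrt T+3t\big)L^{-1/2}.
\]
Letting $L\to\infty$ and then $a\to a_*$ proves \eqref{cone}.

By \eqref{cone}, there are indices $k_j\to\infty$ such that $x_j:=x+u_{k_j}/j$ satisfies $j(\psi(x_j)-\psi(x))\ge a_*-1/j$. Let $y_j$ be the element of least norm in $\partial\psi(x_j)$. Convexity gives $\ip{y_j}{u_{k_j}}\ge a_*-1/j$. Since $\ip y{u_{k_j}}\to0$, we have $\liminf_j\|y_j-y\|\ge a_*$. By \eqref{sw},
\[
r(x_j)^2=\|y\|^2+\|y_j-y\|^2+o(1),
\]
so $r(x_j)\to1$. Thus $x$ is not an interior point of any $\C_\tau$. The points $x$ considered here have full measure and so are dense. The closed sets $\C_\tau$ are therefore nowhere dense.

The remaining claims follow from Lemma~\ref{nowhere}, because $\|\F\|<1$ $\rP$-a.e. For a map that agrees with $\F$ $\rP$-a.e., take for $\Omega$ the set where they agree.

\medskip
\noindent{(ii) [The case $\Lambda>0$: continuity.]}
Let $x_k\to x\in\dom\nabla\psi$ and $y_k\in\partial\psi(x_k)$. The vectors $v_k:=\eta(y_k-\F(x))/2$ have norm at most $\eta$, and they are weakly null by \eqref{sw}. Lemma~\ref{flat} gives
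\[
\frac\eta2\|y_k-\F(x)\|^2=\ip{y_k}{v_k}+o(1)\le\psi(x_k+v_k)-\psi(x_k)+o(1)=\psi(x+v_k)-\psi(x)+o(1)\longrightarrow0 .
\]
So $y_k\to\F(x)$ in norm, which proves Fr\'echet differentiability and continuity. It also shows that every $x\in\dom\nabla\psi$ with $\|\F(x)\|<\tau$ is interior to $\C_\tau$. These points have probability $\tau$.

\medskip
\noindent{(iii) [The case $\Lambda>0$: unboundedness.]}
Put $b:=\eta/3$. For every $x\in\H$,
\begin{equation}\label{shift}
\sup_{\|w\|\le b}|\psi(x+be_n+w)-\psi(x+w)|\longrightarrow0\qquad\text{as $n\to\infty$}.
\end{equation}
Indeed, any sequence $(w_n)$ in $b\B$ has, within any subsequence, a further subsequence with a weak limit $w$. Along it, $be_n+w_n-w$ and $w_n-w$ are weakly null and have norm at most $\eta$. By Lemma~\ref{flat}, both $\psi(x+be_n+w_n)$ and $\psi(x+w_n)$ tend to $\psi(x+w)$.

Take $x_0\in\dom\nabla\psi$ and $\tau'$ with $\|\F(x_0)\|<\tau'<\tau$. By step (ii), $\psi$ is $\tau'$-Lipschitz on $x_0+2\rho\B$ for some $\rho\in(0,b/2]$. Put $\delta:=\rho(\tau-\tau')/2$. Using \eqref{shift} at $x_{i-1}$, define $x_i:=x_{i-1}+be_{n_i}$ for $i\ge1$, with $n_1<n_2<\dots$ chosen so that the supremum in \eqref{shift} is at most $2^{-i}\delta$. Then
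\[
\|x_i-x_0\|=b\sqrt i\qquad\text{and}\qquad\sup_{\|w\|\le2\rho}|\psi(x_i+w)-\psi(x_0+w)|\le\delta .
\]
If $\|w\|\le\rho$, $y\in\partial\psi(x_i+w)$, and $\|u\|=1$, then
\[
\rho\ip yu\le\psi(x_i+w+\rho u)-\psi(x_i+w)\le\rho\tau'+2\delta=\rho\tau .
\]
So $x_i+\rho\B\subseteq\C_\tau$ for every $i$.\qed

\section{Compact regions, other references, and instability}\label{further}

\subsection{Compact quantile regions}

In the most common situations, the regions are much smaller than Theorem~\ref{main}(i) asserts.

\begin{Theorem}\label{compact}
Let $\rP\in\mathcal G(\Sigma)$ and $\rQ=\rQ_S$. Suppose that, for some $c>0$ and $\alpha>1$,
\begin{equation}\label{poly}
\ip{\Sigma h}{h}\le c\sum_n\kappa(1/s_n)^{-\alpha}\ip h{e_n}^2\qquad\text{for all $h\in\H$}.
\end{equation}
Then $\C_\tau$ is compact for every $\tau\in(0,1)$.
\end{Theorem}

By \eqref{power}, condition \eqref{poly} holds when $\Sigma=S$ and $s_n=O(n^{-\beta})$ for some $\beta>1$. It also holds when $s_n\asymp n^{-\beta}$ and $\Sigma e_n=\lambda_ne_n$ with $\lambda_n=O(n^{-\alpha})$, for any $\alpha,\beta>1$.

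\begin{proof}
For $j\ge1$, put $\Pi_j:=\Pi(\theta_j/j^4)$. These projections converge strongly to $I$. If $\Pi_je_n=0$, then $\kappa(1/s_n)\ge k_j:=2^j/j^4$. Also, $\kappa(1/s_n)\ge n\log2$ for every $n$. So \eqref{poly} gives, for $X\sim\mu$,
\begin{equation}\label{decay}
\|\Sigma^{1/2}(I-\Pi_j)\|^2\le c\,k_j^{-\alpha},\qquad
\E\|(I-\Pi_j)X\|^2\le c\,k_j^{-(\alpha-1)/2}\sum_n(n\log2)^{-(\alpha+1)/2}.
\end{equation}
By Markov's inequality, for $R$ large enough the compact set
\[
K:=\{b:\ \|b\|\le R,\ \|(I-\Pi_j)b\|\le Rj^{-2}\text{ for all }j\ge1\}
\]
has $\mu(K)\ge1/2$.

Fix $\sigma\in(\tau,1)$ and let $z\in\sigma\B$. All constants below are independent of $z$. There is $j_0$ such that, for $j\ge j_0$, Lemma~\ref{hit} applies to $\Pi_jz$ with $L=j^4$ and $\theta=\theta_j$. It provides $x_j\in K+3\cdot2^{j/2}\B_\Sigma$ and $y_j=\F(x_j)$ with
\[
\|y_j-\Pi_jz\|\le3j^{-2},\qquad\|\Sigma^{1/2}(y_j-\Pi_jz)\|\le3\sqrt T\,j^{-2}2^{-j/2}.
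\]
In particular, $y_j\to z$. For $i\in\{j,j+1\}$, these bounds give $|\ip{x_i}{y_j-\Pi_jz}|=O(j^{-2})$. The definition of $K$ and \eqref{decay} give $|\ip{x_i}{\Pi_jz-z}|=O(j^{-2})$, because $2^jk_j^{-\alpha}$ decays geometrically. Since $x_j\in\partial\psi^*(y_j)$, we deduce
\begin{align*}
\psi^*(y_{j+1})-\psi^*(y_j)&\le\ip{x_{j+1}}{y_{j+1}-z}-\ip{x_{j+1}}{y_j-z}\le O(j^{-2}),\\
\psi^*(y_j)&\le\psi^*(\Pi_jz)+\ip{x_j}{y_j-\Pi_jz}\le\psi^*(\Pi_jz)+O(j^{-2}).
\end{align*}
Moreover, $\psi^*(y_{j_0})=\ip{x_{j_0}}{y_{j_0}}-\psi(x_{j_0})$ is bounded uniformly in $z$. Summing the first inequality and using the lower semicontinuity of $\psi^*$, we find constants $M$ and $c_1$ such that
\begin{equation}\label{dualflat}
\psi^*(z)\le M\qquad\text{and}\qquad\psi^*(z)\le\psi^*(\Pi_jz)+c_1/j\qquad\text{for all $z\in\sigma\B$ and $j\ge j_0$}.
\end{equation}
The reflected point $z':=2\Pi_jz-z$ has the same norm and the same projection as $z$. Convexity gives $2\psi^*(\Pi_jz)\le\psi^*(z)+\psi^*(z')$, and \eqref{dualflat} applied to $z'$ then yields $\psi^*(\Pi_jz)\le\psi^*(z)+c_1/j$.

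Now let $x\in\C_\tau$ and take $y\in\partial\psi(x)\cap\tau\B$. For every unit vector $u$,
\[
(\sigma-\tau)\ip xu\le\psi^*\big(y+(\sigma-\tau)u\big)-\psi^*(y).
\]
The right-hand side is at most $M+\psi(0)$, and it is at most $2c_1/j$ when $\Pi_ju=0$. Thus $\C_\tau$ is bounded and $\sup_{x\in\C_\tau}\|(I-\Pi_j)x\|\to0$. Being closed, $\C_\tau$ is compact.
\end{proof}

\subsection{Other reference measures}

One might hope to remove the discontinuity by spreading the reference over the ball in a different way. No fixed reference does this for all Gaussian data.

Let $\mathscr S$ be the set of covariances, equipped with the trace norm. It is a $G_\delta$ subset of the complete cone of positive trace-class operators. Indeed, $\Sigma$ is injective exactly when, for all $n,l\ge1$, the minimum of $\ip{\Sigma h}h$ over the weakly compact set $\{h\in\B:|\ip h{e_n}|\ge1/l\}$ is positive. Hence $\mathscr S$ is a Baire space.

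\begin{Theorem}\label{generic}
Let $\rQ$ be any probability measure with $\supp\rQ=\B$. For all $\Sigma$ in a dense $G_\delta$ subset of $\mathscr S$, the transport from $\rP=N(0,\Sigma)$ to $\rQ$ has nowhere dense regions $\C_\tau$ for all $\tau\in(0,1)$, and it satisfies \eqref{jump}. If $\rQ$ gives no mass to the unit sphere, $\F$ is then discontinuous $\rP$-a.e.
\end{Theorem}

\begin{proof}
Let $\psi_\Sigma$ be the potential normalized by $\psi_\Sigma(0)=0$, and let $r_\Sigma$ be its rank function.

\smallskip
\noindent[Limits of potentials.] Let $\Sigma_i\in\mathscr S$ converge in trace norm to a possibly degenerate $\Sigma_0$. Then $N(0,\Sigma_i)$ converges weakly to $N(0,\Sigma_0)$. Along a subsequence, the $1$-Lipschitz functions $\psi_{\Sigma_i}$ converge pointwise to a $1$-Lipschitz convex function $\psi_0$. Along a further subsequence, the transport plans converge weakly to a coupling $\gamma$ of $N(0,\Sigma_0)$ and $\rQ$. Each point of $\supp\gamma$ is a limit of points in the supports of these plans. Passing to the limit in the subgradient inequality gives $\supp\gamma\subseteq\partial\psi_0$.

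If $\Sigma_0\in\mathscr S$, uniqueness gives $\psi_0=\psi_{\Sigma_0}$. So $\Sigma\mapsto\psi_\Sigma(x)$ is continuous on $\mathscr S$ for each $x$. By \eqref{rank}, the sets
\[
\mathscr O_{x,k}:=\{\Sigma\in\mathscr S:\ r_\Sigma(x')>1-1/k\text{ for some $x'$ with }\|x'-x\|<1/k\}
\]
are open for all $x\in\H$ and $k\ge1$.

\smallskip
\noindent[Density of $\mathscr O_{x,k}$.] Fix $\Sigma\in\mathscr S$. Let $\Pi$ be the projection onto the span $E$ of finitely many eigenvectors of $\Sigma$, chosen so that $\|x-\Pi x\|<1/(2k)$ and $\tr((I-\Pi)\Sigma)$ is as small as we like. Apply the preceding paragraph to $\Sigma_i:=\Pi\Sigma+i^{-1}(I-\Pi)\Sigma$. The resulting $\gamma$ is supported in $E\times\B$. Take a unit vector $e\perp E$ and put $x':=\Pi x+e/(2k)$. We claim that every $y\in\partial\psi_0(x')$ has norm $1$.

Suppose instead that $\|y\|<1$, and choose $\delta>0$ with $y+\delta e\in\B$. Since $\supp\rQ=\B$, there are $(p_l,q_l)\in\supp\gamma$ with $q_l\to y+\delta e$. The sequence $(p_l)$ in $E$ is bounded. Otherwise, along a subsequence, $\|p_l\|\to\infty$ and $p_l/\|p_l\|\to u\in E$. There is $(p,q)\in\supp\gamma$ with $\ip qu>\ip yu$. Dividing the monotonicity inequality $\ip{p_l-p}{q_l-q}\ge0$ by $\|p_l\|$ gives $\ip u{y-q}\ge0$ in the limit, which is false. With $(p_l)$ bounded, monotonicity now gives
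\[
0\le\ip{x'-p_l}{y-q_l}\longrightarrow-\frac\delta{2k},
\]
a contradiction. This proves the claim.

By \eqref{rank} and pointwise convergence, $r_{\Sigma_i}(x')\to1$ along the subsequence. So $\Sigma_i\in\mathscr O_{x,k}$ for some $i$, and $\mathscr O_{x,k}$ is dense.

\smallskip
Intersect the sets $\mathscr O_{x,k}$ over $k\ge1$ and over $x$ in a countable dense subset of $\H$. For $\Sigma$ in the intersection, no $\C_\tau$ has an interior point. Lemma~\ref{nowhere} gives the remaining claims.
\end{proof}

\subsection{The failure of stability in norm}

\begin{Corollary}\label{unstable}
Let $\rP$ and $\rQ$ be as in Theorem~\ref{main}(i) or in the conclusion of Theorem~\ref{generic}. Let $x\in\dom\nabla\psi$ and $a:=(1-\|\F(x)\|^2)^{1/2}$.
\begin{enumerate}
\item[(i)] There are translates $\rP_j$ of $\rP$, converging weakly to $\rP$, whose transport maps $\F_j$ to the same target $\rQ$ are defined at $x$ and satisfy $\|\F_j(x)-\F(x)\|\to a$.
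\item[(ii)] There is a compact set $K\subseteq\dom\nabla\psi$ such that every map $\widehat\F:K\to\H$ with relatively compact range satisfies $\sup_{x'\in K}\|\widehat\F(x')-\F(x')\|\ge a$.
\end{enumerate}
\end{Corollary}

\begin{proof}
By Lemma~\ref{nowhere}, there are $x_j\to x$ in $\dom\nabla\psi$ with $\|\F(x_j)-\F(x)\|\to a$. For (i), let $\rP_j$ be the translate of $\rP$ by $x-x_j$. Its transport map is $\F_j=\F(\,\cdot+x_j-x)$, so $\F_j(x)=\F(x_j)$.

For (ii), take $K:=\{x\}\cup\{x_j:j\ge1\}$. Along a subsequence, $\widehat\F(x_j)$ converges to some $w$. Since $\F(x_j)\rightharpoonup\F(x)$, we have $\|\F(x_j)-w\|^2\to a^2+\|\F(x)-w\|^2\ge a^2$.
\end{proof}

We close with three remarks.
\begin{itemize}
\item[(a)] [Sharpness of weak stability] For the ball reference, $a>0$ at $\rP$-a.e.\ $x$. Part (i) thus shows that the compactness of $\supp\rQ$ cannot be dropped from Theorem 3.1(iii) of \citet{GHS}. Convergence in norm fails at almost every single point, even with a fixed target and Gaussian sources.
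\item[(b)] [Estimators] Part (ii) applies to every continuous estimator, to every estimator with finitely many values, and to every bounded estimator with finite-dimensional range, such as the projection maps of \citet{BGI}. For the ball reference, $a$ can be taken arbitrarily close to $1$, while the trivial estimator $\widehat\F\equiv0$ has error at most $1$. This does not conflict with their mean-square consistency.
\item[(c)] [What is left open] We have not determined whether $\dom\nabla\psi$ is all of $\H$. Nor have we characterized the pairs with $\Lambda=0$ whose regions are bounded; \eqref{poly} is only a sufficient condition. When $\Lambda>0$, we prove that $\F$ is continuous, but not that empirical maps converge to it uniformly in norm on compact sets.
\end{itemize}

\end{document}
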